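# Newton's Method and Temporal Graphs: The Exact Depth at which State Space Models Simulate Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many layers of linear recurrence are needed to simulate a recursive temporal graph neural network (recTGNN). The layers may have any width, dense input-dependent gates, message passing inside the recurrence, and arbitrary computation at each node in between. For every recTGNN with tame analytic activations, such as tanh or sigmoid, and every length $n$, the least possible depth equals the number of steps after which Newton's method returns the network's output exactly. This number is given by the Strahler numbers of the trees in the network's Taylor expansion. If idle nodes keep their initial state, it is either bounded by the dimension of the network or linear in $n$. Keeping states on $r$-tuples of nodes saves at most a factor $4r$. The same method gives the exact depth of every positive formula of $\mu\mathrm{TL}_f\times\mathrm K$. It also shows that approximating contractive tanh networks within $\varepsilon$ takes $\log_2\log(1/\varepsilon)\pm O(1)$ layers, for an open set of weights. No result relies on a complexity assumption or on bounded precision.

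**Keywords**

state space models, temporal graph neural networks, expressive power, Newton's method, Strahler number

## 1. Introduction

State space models (SSMs) replace the non-linear recurrence of a recurrent neural network (RNN) by a linear one, and recover non-linearity by stacking layers. Alsmann, Noori and Lange [1] compare the two designs over temporal graphs. Extending work of Sälzer et al. [2], they translate the logic $\mathrm{pLTL}_f\times\mathrm K^\#$ into graph SSMs (GSSMs) and the fixpoint logic $\mu\mathrm{TL}_f\times\mathrm K^\#$ into recTGNNs. They propose the principle that linear recurrences cannot compute fixpoints in bounded depth, and ask for matching upper bounds on expressiveness. Their separations concern restricted gates, and the strongest one assumes $\mathrm{TC}^0\ne\mathrm{NC}^1$.

Linear recurrences do compute some fixpoints. One layer with dense input-dependent gates recognises any regular language [3]. One layer that passes messages inside its recurrence, as in the model of Ceni et al. [4], decides temporal reachability. So which fixpoints are beyond linear recurrence as such, and how many layers does a given one require?

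We answer this for every recTGNN with tame analytic activations. The run of such a network solves a fixpoint equation, and one step of Newton's method for that equation is one linear layer. Our main result, Theorem 1, says that Newton's method is optimal for each individual network. If $L$ linear layers of any kind reproduce its output up to length $n$, then so do $L$ Newton steps. We deduce a dichotomy between bounded and linear depth (Theorem 2), which persists for higher-order architectures (Theorem 3). We then treat fixpoint formulas (Theorems 4 and 5) and approximate simulation (Theorem 6).

Evaluating a non-linear recurrence by Newton steps, each a linear recurrence, was proposed for neural networks by Lim et al. [5] and Danieli et al. [6]. Gonzalez et al. [7] analyse its convergence. The link between Newton approximants and Strahler numbers is due to Esparza, Kiefer and Luttenberger [8], who work over semirings. Our upper bound is an analytic version of it, written with Butcher's elementary differentials [9].

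The contribution here is the matching lower bound against all other methods. It uses the parity gadgets of Cai, Fürer and Immerman [10], in the form familiar from homomorphism counting [11]. The closest earlier lower bounds are those of Lichter et al. [12] and Gai et al. [13]. They construct static graphs that walk-based refinements distinguish only after linearly many rounds. They do not consider the depth needed to simulate a given network.

## 2. Models

**Temporal graphs.** A temporal graph $TG=G_1\cdots G_n$ consists of finite undirected graphs $G_t=(V,E_t,c_t)$ with colourings $c_t:V\to\Sigma$. Here $\Sigma$ is the set of bit vectors of some fixed length. We write $N_t(v)$ for the neighbours of $v$ in $G_t$ and $c_v[t]=c_1(v)\cdots c_t(v)$ for its colour word. Likewise, $g[t]=(g(1),\dots,g(t))$ is the history of any time-indexed quantity $g$.

**Recursive networks.** As in [1, 2], a *recTGNN* $\mathcal N$ performs $R$ rounds of message passing per time step. Starting from $z_v(0)=0$, it computes

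$$y^0_v(t)=\big(c_t(v),z_v(t-1)\big),\qquad y^i_v(t)=\mathrm{comb}^i\Big(y^{i-1}_v(t),\sum_{u\in N_t(v)}y^{i-1}_u(t)\Big),\qquad z_v(t)=y^R_v(t).$$

Its output is the real vector $\mathrm{out}(z_v(t))$.

We call $\mathcal N$ *tame* if the maps $\mathrm{comb}^i$ and $\mathrm{out}$ are everywhere real-analytic and definable in a common o-minimal expansion of the real field. O-minimality means that every definable subset of $\mathbb R$ is a finite union of points and intervals. The real exponential field is o-minimal [14]. Hence all networks built from affine maps, products, tanh, sigmoid, softplus and SiLU are tame.

The *message* of $v$ is $m_v(t)=(y^0_v(t),\dots,y^{R-1}_v(t))\in\mathbb R^D$, and its *aggregate* is $s_v(t)=\sum_{u\in N_t(v)}m_u(t)$. Consider a node with colour word $w\in\Sigma^t$ that receives arbitrary aggregates $s_1,\dots,s_t\in\mathbb R^D$. We denote its message at time $t$ by $F_w(s_1,\dots,s_t)$ and its output by $O_w(s_1,\dots,s_t)$. The true aggregates on $TG$ solve

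$$s=\Phi(s),\qquad\text{where}\quad \Phi(s)_v(t)=\sum_{u\in N_t(v)}F_{c_u[t]}(s_u[t]).\tag{1}$$

Order the components of $s$ by time and then by round. Each component of $\Phi(s)$ depends only on earlier components of $s$. So (1) has the unique solution $s^*=\Phi^{Rn}(0)$, and the derivative $\Phi'(s)$ is nilpotent.

**Linear stacks.** A *linear layer* receives a feature vector $f_v(t)$ for each node and time. It keeps a state $h_v$, initially $0$. At each time $t$ it performs a fixed number of synchronous updates

$$h_v\leftarrow A(f_v[t])\,h_v+b(f_v[t])+\sum_{u\in N_t(v)}\Big(A'(f_v[t],f_u[t])\,h_u+b'(f_v[t],f_u[t])\Big),\tag{2}$$

and then emits the feature $(f_v(t),h_v)$. The dimension is arbitrary. The coefficient maps $A,A',b,b'$ are arbitrary functions and may differ between the updates of one time step.

A *linear stack of depth* $L$ applies $L$ such layers to the colours, followed by an arbitrary function of each node's feature history. It *simulates* $\mathcal N$ *up to length* $n$ if it returns the output of $\mathcal N$ at every node of every temporal graph of length at most $n$. The stack may depend on $n$.

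A round of ordinary message passing is a linear layer with $A=A'=0$. A GSSM layer of [1] with $m$ such rounds is therefore a stack of depth $m+1$. A block of the model in [4] is one linear layer once the degrees are known. As in those models, nodes have no identifiers.

**The Newton stack.** Newton's method for (1) is the iteration

$$s^{(0)}=0,\qquad s^{(k+1)}=\Phi(s^{(k)})+\Phi'(s^{(k)})\big(s^{(k+1)}-s^{(k)}\big).\tag{3}$$

It is well defined because $\Phi'$ is nilpotent.

Each step is a linear layer. Suppose that $v$ knows $s^{(k)}_v[t]$. It can then compute the embeddings $\hat y^i_v(t)$ it would have if these were its aggregates. It can also compute the Jacobians $J_1,J_2$ of $\mathrm{comb}^i$ with respect to its two arguments along this hypothetical run. The layer runs $\mathcal N$ with round $i$ replaced by

$$y^i_v(t)=\hat y^i_v(t)+J_1\big(y_v^{i-1}(t)-\hat y_v^{i-1}(t)\big)+J_2\Big(\sum_{u\in N_t(v)}y_u^{i-1}(t)-\hat s\Big),$$

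where $\hat s$ is the component of $s^{(k)}_v(t)$ used in round $i$. This has the form (2). By the chain rule, the neighbour sums in this run satisfy (3), and the layer stores them.

The *Newton stack of depth* $L$ consists of $L$ such layers and returns $O_{c_v[t]}(s^{(L)}_v[t])$. It does not depend on $n$.

## 3. Patterns and Logics

**Patterns.** A *pattern* $T$ is a finite rooted tree in which each vertex $B$ carries a non-empty word over $\Sigma$. The length of this word is the *time* $t(B)$. We require $t(C)\le t(B)$ for every child $C$ of $B$. We write $\mathrm{ch}(B)$ for the set of children, $T_B$ for the subtree rooted at $B$, and $t(T)$ for the time of the root. Patterns have *vertices*, while temporal graphs have *nodes*.

The *Strahler number* $\mathrm{st}(B)$ of a leaf is $0$. For any other vertex, let $k$ be the largest Strahler number of a child. Then $\mathrm{st}(B)=k+1$ if at least two children attain $k$, and $\mathrm{st}(B)=k$ otherwise. We let $\mathrm{st}(T)$ be the Strahler number of the root. Thus $\mathrm{st}(T)\ge k+1$ iff $T$ has two disjoint subtrees of Strahler number at least $k$.

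The *rank* of $T$ is one more than the largest Strahler number of a child of the root. A single vertex has rank $0$.

Fix a tame recTGNN, and let $\partial_i$ denote the derivative with respect to $s_i\in\mathbb R^D$. Let the root of $T$ have word $w$ and child subtrees $T_1,\dots,T_p$ of times $t_1,\dots,t_p$, where $p=0$ is allowed. The *differential* and the *output differential* of $T$ are

$$\alpha(T)=\partial_{t_1}\cdots\partial_{t_p}F_w(0)\,[\alpha(T_1),\dots,\alpha(T_p)],\qquad \omega(T)=\partial_{t_1}\cdots\partial_{t_p}O_w(0)\,[\alpha(T_1),\dots,\alpha(T_p)].$$

Let $\ell(n)$ be the largest rank of a pattern with $t(T)\le n$ and $\omega(T)\neq0$, or $0$ if there is none. Theorem 1 will imply that $\ell(n)$ is finite.

For example, take a scalar state, one colour bit and the identity as output map. For the update $z_v(t)=c_t(v)+\sum_u z_u(t-1)$, only paths have non-zero differentials, so $\ell(n)\le1$. For $z_v(t)=c_t(v)+(\sum_u z_u(t-1))^2$, complete binary trees occur and $\ell(n)=n-1$.

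We filter the message space by the subspaces

$$U_k(t)=\mathrm{span}\{\alpha(T)\mid t(T)=t,\ \mathrm{st}(T)\ge k\}\subseteq\mathbb R^D.$$

**Lemma 1 (Closure).** *Let $w\in\Sigma^t$ and $s\in U_0(1)\times\dots\times U_0(t)$. Let $a\in U_k(i)$ and $b\in U_k(j)$ with $i,j\le t$. Then*

$$F_w(s)\in U_0(t),\qquad \partial_iF_w(s)[a]\in U_k(t),\qquad \partial_i\partial_jF_w(s)[a,b]\in U_{k+1}(t).$$

*If $k\ge\ell(t)$, then also $\partial_iO_w(s)[a]=0$.*

*Proof.* Each of the four expressions is an analytic function of $s$ on the vector space $U_0(1)\times\dots\times U_0(t)$. By multilinearity, its value and all its iterated directional derivatives at $0$ are linear combinations of (output) differentials of patterns with root word $w$. In the second and fourth case, the root of each such pattern has a child of Strahler number at least $k$. In the third case it has two.

So all Taylor coefficients lie in the stated subspace. A linear form vanishing on that subspace annihilates the Taylor series and hence, by the identity theorem, the function. □

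**Logics.** We use the logic $\mu\mathrm{TL}_f\times\mathrm K^\#$ of [1], evaluated at a node and a time. Atoms are colour bits. The formulas $\mathtt Y\varphi$ and $\hat{\mathtt Y}\varphi$ say that $\varphi$ held at the same node one step earlier. At time $1$ the first is false and the second true. The formula $\Diamond\varphi$ says that some current neighbour satisfies $\varphi$, and $\#\varphi$ counts these neighbours. In a fixpoint $\mathtt{rec}X.\varphi$, every occurrence of $X$ lies under $\mathtt Y$ or $\hat{\mathtt Y}$.

A formula is *positive* if it is built from atoms and negated atoms by $\wedge,\vee,\Diamond,\mathtt Y,\hat{\mathtt Y}$ and $\mathtt{rec}$.

## 4. Expressiveness over Words

The known separations over words restrict the gates or bound a resource. At finite precision, $k$ complex diagonal layers track exactly the groups of derived length at most $k$ [15]. Zubić et al. [16] prove lower bounds for multi-layer SSMs of bounded width and precision. Merrill et al. [17] separate linear from non-linear RNNs under complexity assumptions. Kung [18] bounds the arithmetic depth of non-linear rational recurrences by a degree argument.

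Without such restrictions there is no gap. A word is a temporal graph with a single node, and one linear layer of width $O(n)$ can store it in a shift register.

Our coefficient maps read whole histories, so they concede everything that happens on words. In particular, a node may run an RNN on its own features, and the Newton stack does so. If coefficients may read only the current features, an initial layer can store the colour history and every later layer can store its own past states. For each $n$, this changes the least depth by at most one.

## 5. Expressiveness over Temporal Graphs

**Theorem 1 (Newton's method is optimal).** *Let $\mathcal N$ be a tame recTGNN, $n\ge1$ and $L\ge0$. The following are equivalent.*

1. *Some linear stack of depth $L$ simulates $\mathcal N$ up to length $n$.*
2. *The Newton stack of depth $L$ simulates $\mathcal N$ up to length $n$.*
3. *$L\ge\ell(n)$.*

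*If $L<\ell(n)$, then some temporal graph of length at most $n$ has two nodes that get different outputs from $\mathcal N$ and equal outputs from every stack of depth $L$.*

Clearly (2) implies (1). Section 5.1 shows that (3) implies (2). Section 5.2 proves the last sentence, and hence that (1) implies (3).

The last sentence also covers stacks with global readouts, or with attention over all nodes whose queries are computed from the layer's input. On one fixed temporal graph, the result of such an operation at $v$ is a function of $f_v[t]$. It can therefore be absorbed into the coefficient maps.

### 5.1. Upper Bound on the Depth

Fix a temporal graph of length at most $n$. Let $\mathcal U_k$ be the space of families $s$ with $s_v(t)\in U_k(t)$ for all $v$ and $t$. By Lemma 1, every $s\in\mathcal U_0$ satisfies

$$\Phi(s)\in\mathcal U_0,\qquad \Phi'(s)\,\mathcal U_k\subseteq\mathcal U_k,\qquad\Phi''(s)[\mathcal U_k,\mathcal U_k]\subseteq\mathcal U_{k+1}.$$

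We show by induction that the error $e_k=s^*-s^{(k)}$ lies in $\mathcal U_k$. First, $e_0=s^*=\Phi^{Rn}(0)\in\mathcal U_0$. If $e_k\in\mathcal U_k$, then the segment from $s^{(k)}$ to $s^*$ lies in $\mathcal U_0$. Subtracting (3) from $s^*=\Phi(s^*)$ and applying Taylor's formula gives

$$e_{k+1}=\Phi'(s^{(k)})\,e_{k+1}+r,\qquad r=\int_0^1(1-\theta)\,\Phi''(s^{(k)}+\theta e_k)[e_k,e_k]\,d\theta\in\mathcal U_{k+1}.$$

Hence $e_{k+1}$ is the finite sum $\sum_{j\ge0}\Phi'(s^{(k)})^jr$, which lies in $\mathcal U_{k+1}$.

Now let $L\ge\ell(n)$. By the last claim of Lemma 1, every output has derivative zero along the segment from $s^{(L)}$ to $s^*$. So the Newton stack of depth $L$ returns the true output. □

### 5.2. Lower Bound on the Depth

Let $T$ be a pattern, and let $\lambda$ assign a positive integer $\lambda_B$ to each vertex. The temporal graph $TG(T,\lambda)$ has length $t(T)$ and is defined as follows.

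- Each vertex $B$ contributes a *block* of nodes. The block contains $\lambda_B$ copies of $(B,x)$ for every $x\in\{0,1\}^{\mathrm{ch}(B)}$.
- The colour word of these nodes is the word of $B$, padded at the end with the colour $0$.
- For $C\in\mathrm{ch}(B)$, all copies of $(B,x)$ and $(C,y)$ are adjacent at time $t(C)$ if $x_C\equiv|y|\pmod 2$. Here $|y|$ is the number of ones in $y$. There are no other edges.

Copies of a node are exchanged by automorphisms, so all our models treat them alike.

The construction and the Strahler numbers also make sense if $T$ is a rooted directed acyclic graph. The next lemma holds in that generality.

**Lemma 2 (Invariance).** *In $TG(T,\lambda)$, the feature history of $(B,x)$ after $j$ linear layers does not depend on the coordinates $x_C$ with $\mathrm{st}(C)\ge j$.*

*Proof.* For $j=0$ the features are the colours. Let $j\ge1$. Call a coordinate $x_C$ *visible* if $\mathrm{st}(C)<j-1$, *critical* if $\mathrm{st}(C)=j-1$, and *hidden* if $\mathrm{st}(C)\ge j$. By induction, the input history $f_{B,x}$ of layer $j$ depends only on visible coordinates.

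Call a function of $x$ *simple* if it is a sum of terms that each depend only on the visible coordinates and at most one critical coordinate. Simple functions remain simple when multiplied by matrices that depend only on visible coordinates.

If $\mathrm{st}(B)\ge j$, then $B$ has a hidden coordinate or two critical ones. Every term of a simple function then ignores some coordinate, and flipping that coordinate changes the parity of $|x|$. Therefore:

(∗) If $\mathrm{st}(B)\ge j$, a simple function on $\{0,1\}^{\mathrm{ch}(B)}$ has the same sum over even $|x|$ as over odd $|x|$.

We claim that, throughout layer $j$, the map $x\mapsto h_{B,x}$ is simple for all $B$ with $\mathrm{st}(B)\ge j$. It is initially zero. In an update (2) at such a block, the first two terms are simple. The sum over neighbours splits by blocks.

- A child $C$ with $\mathrm{st}(C)<j$ contributes a function of $f_{B,x}$ and $x_C$. This is simple.
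- A child $C$ with $\mathrm{st}(C)\ge j$ contributes $\lambda_C$ times the sum of $A'(f_{B,x},f_{C,y})h_{C,y}+b'(f_{B,x},f_{C,y})$ over all $y$ with $|y|\equiv x_C$. The summand is simple in $y$. By (∗), the sum depends on $x$ only through $f_{B,x}$.
- A parent $P$ contributes the analogous sum over all $(P,x')$ with $x'_B\equiv|x|$. We have $\mathrm{st}(P)\ge j$, and $x'_B$ is hidden, so neither $f_{P,x'}$ nor $h_{P,x'}$ depends on it. Again the sum depends on $x$ only through $f_{B,x}$.

This proves the claim. Simple functions ignore hidden coordinates, and blocks with $\mathrm{st}(B)<j$ have none. □

The network $\mathcal N$ does detect these coordinates. Since edges are undirected, messages also flow from parents to children and back. We remove this feedback by treating the multiplicities $\lambda_B$ as variables.

**Lemma 3 (Detection).** *Let $T$ be a pattern with root $B_0$ and $\omega(T)\ne0$. Let $o_x(\lambda)$ be the final output of $\mathcal N$ at $(B_0,x)$ in $TG(T,\lambda)$. Then for some positive integers $\lambda$,*

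$$\Delta(\lambda):=\sum_x(-1)^{|x|}\,o_x(\lambda)\ne0.$$

*Proof.* In the run of $\mathcal N$, a message from the block of $B$ enters an aggregate with the factor $\lambda_B$. The same equations define all messages, aggregates and outputs for arbitrary real $\lambda$. They are analytic and definable functions of $\lambda$, and all aggregates vanish at $\lambda=0$.

If a definable analytic function on $\mathbb R$ has infinitely many zeros, it vanishes on an interval and hence everywhere. Apply this to one variable at a time. If $\Delta$ vanished at all positive integer points, it would vanish identically. So it suffices to find a non-zero Taylor coefficient of $\Delta$ at $0$.

We compute with Taylor series modulo all squares $\lambda_B^2$. For a non-root vertex $C$ and $p\in\{0,1\}$, put

$$M^p_C=\lambda_C\sum_{|y|\equiv p}m_{C,y}(t(C)),\qquad \Lambda_C=\prod_{B\in T_C}\lambda_B.$$

We claim that every non-root vertex $B$, with parent $P$, satisfies

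$$M_B^0-M_B^1\equiv\Lambda_B\,\alpha(T_B)\pmod{\lambda_P}.\tag{4}$$

Assume this for the children of $B$, and let $w$ be the word of $B$. Modulo $\lambda_P$, the node $(B,x)$ receives only the vectors $M_C^{x_C}$, at the times $t(C)$, for $C\in\mathrm{ch}(B)$. Each of them is a multiple of $\lambda_C$, so no child is repeated in Taylor's formula:

$$m_{B,x}(t(B))\equiv\sum_{I\subseteq\mathrm{ch}(B)}\partial_IF_w(0)\,\big[M_C^{x_C}:C\in I\big]\pmod{\lambda_P},$$

where $\partial_I=\prod_{C\in I}\partial_{t(C)}$. Summing over $x$ with the signs $(-1)^{|x|}$ cancels all terms with $I\ne\mathrm{ch}(B)$. Thus

$$M_B^0-M_B^1\equiv\lambda_B\,\partial_{\mathrm{ch}(B)}F_w(0)\,\big[M_C^0-M_C^1:C\in\mathrm{ch}(B)\big]\pmod{\lambda_P}.$$

By assumption, $M_C^0-M_C^1$ differs from $\Lambda_C\,\alpha(T_C)$ by a multiple of $\lambda_B$. As $\lambda_B^2=0$, this proves (4). The computation includes the case of a leaf.

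The same computation at the root, with $O_w$ in place of $F_w$, gives

$$\Delta\equiv\omega(T)\prod_{B\ne B_0}\lambda_B\pmod{\lambda_{B_0}}.$$

So $\omega(T)$ is a Taylor coefficient of $\Delta$. □

*Proof of Theorem 1, concluded.* Let $L<\ell(n)$. There is a pattern $T$ with $t(T)\le n$ and $\omega(T)\ne0$ whose root has a child $C$ with $\mathrm{st}(C)\ge L$. Choose $\lambda$ by Lemma 3. Since $\Delta(\lambda)\ne0$, some two nodes of the root block that differ only in $x_C$ get different outputs from $\mathcal N$. By Lemma 2, no stack of depth $L$ separates them. □

### 5.3. Bounded or Linear Depth

Call $\mathcal N$ *quiescent* if an isolated node of colour $0$ in state $0$ stays in state $0$. This lets a node join the temporal graph late. Tanh networks without biases are quiescent, and so is any network that multiplies its new state by a colour bit indicating presence.

**Theorem 2 (Dichotomy).** *Let $\mathcal N$ be a tame quiescent recTGNN with message dimension $D$. Either the Newton stack of depth $D$ simulates $\mathcal N$ on all temporal graphs, or simulating $\mathcal N$ up to length $n$ takes depth $\Theta(n)$.*

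*Proof.* A step $s\mapsto\Phi(s)$ is a linear layer, so $\ell(n)\le Rn$ by Theorem 1.

To *delay* a pattern by one step, prefix each of its words with $0$. Quiescence gives $F_{0w}(0,s)=F_w(s)$ and $O_{0w}(0,s)=O_w(s)$, so delays preserve $\alpha$ and $\omega$. Hence $U_k(t)\subseteq U_k(t+1)$, and $U_k=\bigcup_tU_k(t)$ is a subspace of $\mathbb R^D$.

A *context* $K$ is a pattern in which some non-root leaves are marked as holes. Using given vectors as the differentials of the holes turns $\alpha(K)$ and $\omega(K)$ into multilinear maps.

Let $K$ have two holes, and let $a,b\in U_k(t)$. Delay $K$ by $t$ steps. Then $a$ and $b$ are combinations of differentials of patterns that have Strahler number at least $k$ and the times of the respective holes. Substituting these patterns into the holes shows

$$\alpha(K)[a,b]\in U_{k+1}\big(t+t(K)\big).\tag{5}$$

Conversely, every pattern of Strahler number at least $k+1$ is a two-hole context filled with patterns of Strahler number at least $k$. So $U_{k+1}$ is the span of all $\alpha(K)[a,b]$ with $a,b\in U_k$.

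In particular, $U_k$ determines $U_{k+1}$ by a rule independent of $k$. The chain $U_0\supseteq U_1\supseteq\cdots$ is therefore constant from its first repetition on, and $U_D=U_{D+1}$.

Consider the contexts whose only hole is a child of the root. Suppose that all their output differentials vanish on $U_D$. Then $\ell(n)\le D$ for every $n$, and Theorem 1 gives the first alternative.

Otherwise, $\omega(K_0)[a_0]\ne0$ for such a context $K_0$ and some $a_0\in U_D$. Finitely many two-hole contexts, of times at most $c$, suffice to span $U_D=U_{D+1}$ from arguments in $U_D$. Choose $t_0$ with $U_D\subseteq U_0(t_0)$. Induction using (5) gives $U_D\subseteq U_k(t_0+ck)$ for all $k$.

Delay $K_0$ by $t_0+ck$ steps. By linearity, some pattern of Strahler number at least $k$ fits its hole and gives a non-zero output differential. So $\ell(t_0+ck+t(K_0))>k$ for all $k$. As $\ell$ is monotone, $\ell(n)=\Omega(n)$. □

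### 5.4. Higher-Order Layers

Products of the states of several nodes can be linearised by keeping states on tuples of nodes. We show that this does not affect the dichotomy.

A stack of *arity* $r$ attaches features and states to tuples $\bar v\in V^r$. The initial feature of a tuple at time $t$ is its *atomic type* in $G_t$, which records its equalities, colours and edges. An update is

$$h_{\bar v}\leftarrow\sum_{\bar u\in V^r}\big(A\,h_{\bar u}+b\big).$$

Here $A$ and $b$ are arbitrary functions of $f_{\bar v}[t]$, $f_{\bar u}[t]$ and the atomic types of $\bar v\bar u$ in $G_1,\dots,G_t$. The output for $v$ is read at $(v,\dots,v)$. These stacks include those of Section 2.

The following lemma is a form of Parsons' argument on searching trees [19].

**Lemma 4 (Evasion).** *Let $S$ be a rooted tree with $\mathrm{st}(S)\ge k+2m$, and let $P_1,\dots,P_q$ be sets of at most $m$ vertices. There are vertices $C_1,\dots,C_q$ such that $\mathrm{st}(C_i)\ge k$, the subtree $S_{C_i}$ avoids $P_i$, and the path from $C_i$ to $C_{i+1}$ avoids $P_i\cap P_{i+1}$.*

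*Proof.* For $m=0$ take the root throughout. For $m\ge1$, fix three disjoint subtrees of Strahler number at least $k+2m-2$. An index $i$ *fills* one of them if that subtree contains $m$ elements of $P_i$.

Cut the sequence $1,\dots,q$ after every filling index. For each piece, choose a subtree filled neither by its last index nor by the last index of the preceding piece. Apply the induction hypothesis inside that subtree.

At a cut after $i$, both $C_i$ and $C_{i+1}$ lie outside the subtree filled by $i$. The path between them avoids that subtree, which contains all of $P_i$. □

**Theorem 3 (Higher arity).** *A stack of arity $r$ that simulates a tame recTGNN up to length $n$ has depth at least $\ell(n)/(4r)$.*

*Proof.* We work in $TG(T,\lambda)$ for a pattern $T$. For a non-root vertex $C$, let $B_0,\dots,B_p=C$ be the path from the root. Let $\pi_C$ be the permutation of nodes that flips the coordinate $x_{B_i}$ in the block of $B_{i-1}$, for $1\le i\le p$.

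This permutation preserves colours. It also preserves adjacency, except between the blocks of $C$ and its parent. Moreover, $\pi_C$ and $\pi_{C'}$ agree on all blocks off the path from $C$ to $C'$.

We claim that if $\mathrm{st}(C)\ge4rj$ and $\bar v$ avoids the blocks of $T_C$, then $\bar v$ and $\pi_C\bar v$ have the same features after $j$ layers. For $j=0$ this holds because $\pi_C$ preserves the atomic types of $\bar v$.

Let $j\ge1$. The inputs to layer $j$ agree by induction. Unrolling that layer writes $h_{\bar v}$ as a sum over sequences $\bar v=\bar v_0,\bar v_1,\dots,\bar v_q$. Each summand is a product whose $i$-th factor depends only on the input features and joint atomic types of $\bar v_{i-1}$ and $\bar v_i$.

Group the sequences by the blocks in which their entries lie, and fix one group. Let $P_i$ be the set of vertices of $T_C$ whose blocks meet $\bar v_{i-1}$ or $\bar v_i$. Apply Lemma 4 to $T_C$ with $m=2r$ and $k=4r(j-1)$. The resulting vertices satisfy

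$$\pi_{C_1}\bar v_0=\pi_C\bar v_0,\qquad \pi_{C_i}\bar v_i=\pi_{C_{i+1}}\bar v_i\quad(1\le i<q).$$

So $(\bar v_0,\dots,\bar v_q)\mapsto(\pi_C\bar v_0,\pi_{C_1}\bar v_1,\dots,\pi_{C_q}\bar v_q)$ is a bijection onto the corresponding group for $\pi_C\bar v$. It acts on the pair $\bar v_{i-1}\bar v_i$ as $\pi_{C_i}$. This pair avoids the blocks of $T_{C_i}$, so its atomic types are preserved, and by induction so are its features. Every factor is therefore preserved, which proves the claim.

If $\ell(n)>4rL$, choose $T$, $C$ and $\lambda$ as in the proof of Theorem 1, with $\mathrm{st}(C)\ge4rL$. The two nodes found there are exchanged by $\pi_C$. By the claim, $L$ layers do not separate them. □

### 5.5. Separation for Fixpoint Formulas

Lemma 2 does not use analyticity, so it also applies to formulas.

A *match* of a pattern $T$ at a node $v$ maps vertices to nodes and the root to $v$. The word of each vertex must be a prefix of the colour word of its image. The edge above each vertex $C$ must go to an edge at time $t(C)$. Root-preserving matches of one pattern into another are defined in the same way, where the edge above $C$ has time $t(C)$. Matches compose.

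For a positive formula $\varphi$ and a time $t$, there is a finite set $\mathcal W_t$ of patterns of time $t$ such that $\varphi$ holds at $(v,t)$ iff some member matches at $v$. To obtain it, unfold the fixpoints, which terminates by guardedness, and proceed by induction:

- Literals give single vertices, and $\vee$ gives unions.
- The operator $\wedge$ glues patterns with equal root words at their roots.
- The operator $\Diamond$ adds a new root with any word of length $t$.
- The operators $\mathtt Y$ and $\hat{\mathtt Y}$ extend the root word by any letter. At time $1$ they give no pattern and all single vertices, respectively.

We reduce $\mathcal W_t$ as for conjunctive queries [20]. Replace each member by a smallest image under a match into itself. Then delete, one at a time, members into which another member matches. Afterwards every match between members of $\mathcal W_t$ is an automorphism.

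**Theorem 4 (Positive formulas).** *The least depth of a linear stack that decides a positive formula up to length $n$ is the largest rank in $\mathcal W_1\cup\dots\cup\mathcal W_n$, or $0$ if this set is empty.*

*Proof.* For the upper bound, we show that $L$ layers count the matches of any finitely many patterns of rank at most $L$. For $L=0$ the colour history suffices.

Let $L\ge1$ and let $C_1$ be a child of the root. Every vertex in its subtree has at most one child of Strahler number $L-1$. Following such children gives a path $C_1,\dots,C_q$. Deleting the edges of this path splits $T_{C_1}$ into patterns of rank at most $L-1$. Their match counts $g_i(u)$ are known by induction. Put $h_{q+1}=1$ and

$$h_i(v)=\sum_{u\in N_{t(C_i)}(v)}g_i(u)\,h_{i+1}(u)\qquad(i=q,\dots,1).$$

The times do not decrease in this order, so one linear layer computes $h_1$. It does so for all children of the root in parallel. The match count is the product of these values if the root word fits, and $0$ otherwise.

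For the lower bound, let $T\in\mathcal W_t$ have a root $B_0$ with a child $C$ such that $\mathrm{st}(C)\ge L$. In $TG(T,1)$, the map $B\mapsto(B,0)$ is a match, so $\varphi$ holds at $(B_0,0)$.

Suppose that $\varphi$ holds at $(B_0,x)$, so some $T'\in\mathcal W_t$ matches there. Both ends of an edge at time $\tau$ lie in blocks of time at least $\tau$, so the match reads no padding. Sending nodes to their blocks thus gives a match of $T'$ into $T$, which must be an automorphism.

Hence the match selects one node in each block, and the nodes selected in adjacent blocks are adjacent. Working upwards from the leaves, all their coordinates are $0$. So $x=0$. The truth of $\varphi$ therefore depends on $x_C$, and Lemma 2 rules out depth $L$. □

The next two results use small graphs. The *ladder* is the directed acyclic graph with two vertices at each stage $0,\dots,L$ and a root at stage $L+1$. Each vertex at stage $i\ge1$ has both vertices of stage $i-1$ as children, so its Strahler number is $i$. Given colours $a_0,\dots,a_{L+1}$, stage $i\le L$ carries the word $0^ia_i0$, and the root carries $0^{L+1}a_{L+1}$.

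Taking $\lambda=1$ gives a temporal graph with $8L+6$ nodes, length $L+2$ and degree at most $4$ in each snapshot. Stage $i\ge1$ is isolated until it meets stage $i-1$ at time $i+1$. By Lemma 2, all four root nodes get the same output from any stack of depth $L$.

**Theorem 5 (Separation).** *Deciding $\varphi=\mathtt{rec}X.\,(p\vee\#\mathtt YX\ge2)$ up to length $n$ takes exactly $n-1$ linear layers. The lower bound holds on temporal graphs with fewer than $8n$ nodes and degree at most $4$.*

*Proof.* At time $1$ the formula equals $p$. Layer $i$ can count the neighbours at time $i+1$ that satisfied $\varphi$ at time $i$. So $n-1$ layers suffice.

For $n\ge2$, take the ladder with $L=n-2$, in which only $a_0$ contains $p$. By induction, at time $i+1$ the formula holds in each block of stage $i$ exactly at $x=0$. Indeed, for $i\ge1$ this is the only node adjacent to both nodes of stage $i-1$ that satisfied $\varphi$ at time $i$. So $\varphi$ separates the root nodes at time $n$. □

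This formula is computed by the one-neuron recTGNN $z_v(t)=\mathrm{trReLU}(2p+\sum_uz_u(t-1)-1)$, where trReLU clips to $[0,1]$. With threshold $1$ in place of $2$, the formula expresses temporal reachability. The single linear layer $h_v\leftarrow p+\sum_uh_u$ then decides it for all lengths.

### 5.6. Approximation

Consider the standard network

$$z_v(t)=\tanh\Big(W_0\,c_t(v)+W_1\,z_v(t-1)+W_2\sum_{u\in N_t(v)}z_u(t-1)\Big)$$

with output $z_v(t)$. We use maximum norms and the induced operator norms.

**Theorem 6 (Quadratic convergence is optimal).** *Suppose that $\rho=\|W_1\|+4\|W_2\|<1$ and that $W_2$ is invertible. Suppose also that for some colour $a$, all entries of $W_0a$ have absolute value greater than $1$. The least depth of a linear stack that approximates the network within $\varepsilon$ on all temporal graphs of degree at most $4$ is*

$$\log_2\log(1/\varepsilon)\pm O(1)\qquad(\varepsilon\to0),$$

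*where the constant depends only on the weights.*

*Proof.* The upper bound is the usual quadratic convergence of Newton's method, cf. [7]. The pre-activations solve $q=\Psi(q)$, where $q_v(0)=0$ and

$$\Psi(q)_v(t)=W_0c_t(v)+W_1\tanh q_v(t-1)+W_2\sum_{u\in N_t(v)}\tanh q_u(t-1).$$

We have $\|\Psi'\|\le\rho$ and $\|\Psi''\|\le1$. Both a step $q\mapsto\Psi(q)$ and a Newton step are linear layers. Their coefficients read only the current colour and the previous iterate at time $t-1$, so no non-linear recurrence is used here.

Starting from $q_v(t)=W_0c_t(v)$, constantly many steps of the first kind reduce the error to at most $1-\rho$. A Newton step turns error $e$ into at most $e^2/(2(1-\rho))$. So $k$ further layers leave error at most $2\cdot2^{-2^k}$.

For the lower bound, take the ladder with all $a_i=a$. Let $S_i^0$ and $S_i^1$ be the sums of the states at time $i+1$ over the even and the odd nodes of a block of stage $i$. They are the same for both blocks of a stage and have norm at most $2$.

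Put $\delta_i=S_i^0-S_i^1$ and $g(s)=\tanh(W_0a+W_2s)$. Then $\delta_0=g(0)\ne0$. Every later stage has state $0$ before it meets its children, so

$$\delta_{i+1}=g(2S_i^0)+g(2S_i^1)-2g(S_i^0+S_i^1).$$

By the mean value theorem for second differences, entry $j$ of $\delta_{i+1}$ is $\tanh''(\xi_j)\,(W_2\delta_i)_j^2$. Here $1-\rho\le|\xi_j|\le\|W_0a\|+1$. On this compact range $|\tanh''|$ is at least some $\gamma>0$.

With $\kappa=\gamma/\|W_2^{-1}\|^2$ we obtain $\|\delta_{i+1}\|\ge\kappa\|\delta_i\|^2$, and hence

$$\kappa\|\delta_{L+1}\|\ge(\kappa\|\delta_0\|)^{2^{L+1}}.$$

A stack of depth $L$ returns one value for all four root nodes. If its error is at most $\varepsilon$, then $\|\delta_{L+1}\|\le4\varepsilon$. This gives $L\ge\log_2\log(1/\varepsilon)-O(1)$. □

## 6. The Structural Parallels

Table 1 collects the bounds.

**Table 1.** Least depth of a linear stack. Exact bounds are for lengths up to $n\ge2$.

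| Target | Depth |
|---|---|
| Any RNN on words | $0$, or at most $1$ without access to histories |
| Tame recTGNN | $\ell(n)$, attained by Newton's method |
| Tame quiescent recTGNN | at most $D$, or $\Theta(n)$ |
| Tame recTGNN, stack of arity $r$ | between $\ell(n)/(4r)$ and $\ell(n)$ |
| Positive formula | largest rank of a reduced pattern |
| $\mathtt{rec}X.(p\vee\#\mathtt YX\ge1)$ | $1$ |
| $\mathtt{rec}X.(p\vee\#\mathtt YX\ge2)$ | $n-1$ |
| Network of Theorem 6, error $\varepsilon$ | $\log_2\log(1/\varepsilon)\pm O(1)$ |

These results refine the parallel drawn in [1] in three ways.

1. **Kleene and Newton.** A recTGNN performs Kleene iteration, which explores patterns by height. A linear stack can at best perform Newton iteration, which explores them by Strahler number.
2. **The boundary.** A tame network can be simulated in bounded depth exactly when the patterns that affect its output have bounded Strahler number. Recursion along a path costs one layer, however long the path is. Each level of nested branching costs another.
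3. **The two gaps.** Over words, the gap disappears once gates and width are unrestricted. Over temporal graphs it remains, even at every fixed arity.

## 7. Conclusion

For every tame recTGNN and every length, no stack of linear recurrences needs fewer layers than Newton's method. This turns the principle proposed in [1] into an exact and unconditional criterion.

The results have three limits. Theorems 1–3 concern real-valued outputs of analytic networks, and their hard instances may be large. We do not determine the depth of arbitrary ReLU networks or of all $\mu\mathrm{TL}_f\times\mathrm K^\#$ formulas. Finally, all our lower bounds use the absence of node identifiers, and a version with identifiers would have to bound the width as well.
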